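\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\out}{\text{out}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Optimal Sampling for\\ Robust Densest Subgraph Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edge weights used in dense subgraph discovery often come from noisy measurements.
In the robust densest subgraph problem with sampling oracle, due to Miyauchi and Takeda,
the task is to sample the edges and then report a confidence interval for every weight,
together with one vertex set that is $(1-\epsilon)$-approximately densest for all weights in those intervals.
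The number of samples taken by their algorithm is quadratic in the number of edges.
In this study, we determine how many samples are needed.
First, we present a simple algorithm that replaces the quadratic term by a graph parameter that is linear for graphs of bounded degeneracy.
We prove that its worst-case cost is optimal up to a constant factor on every graph of average degree at least three.
We then present an adaptive algorithm that is nearly optimal instance by instance.
Whenever the true weights lie away from the ends of the given intervals,
it matches every other algorithm up to logarithmic factors and a polylogarithmic number of samples per edge.
It spends expected polynomial time per sample, owing to a reduction from testing robustness to directed sparsest cut.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Finding a dense part of a graph is a basic step in the analysis of networks.
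In a protein interaction network, for example, dense parts are candidates for protein complexes~\cite{BH03}.
The weights of such a network are measured in experiments, and each repetition of an experiment has a cost.

The standard model of the task is the \emph{densest subgraph problem}.
Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m$ edges.
For $x\in\mathbb{R}^E_{\ge0}$ and $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and let $x(S)=\sum_{e\in E(S)}x_e$.
The \emph{density} of a nonempty set $S$ is $f_x(S)=x(S)/|S|$, and we write $\rho(x)=\max_S f_x(S)$.
A maximizer can be found in polynomial time~\cite{Goldberg84,Charikar00}.

Miyauchi and Takeda~\cite{MT18} considered the case where the true weight vector $w$ is only known to lie in an
\emph{edge-weight space} $W=\times_{e\in E}[l_e,r_e]$, and unbiased samples of single weights are available.
Let $R_e=r_e-l_e$ and $l=(l_e)_{e\in E}$.
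Their main theorem assumes $\rho(l)>0$.
It provides an edge-weight space $W_\out\subseteq W$ that contains $w$ with probability at least $1-\gamma$,
and a set $S_\out$ that is $(1-\epsilon)$-approximate throughout $W_\out$.
Their algorithm samples each edge $e$
\begin{align}\label{eq:MT}
\left\lceil\frac{mR_e^2\ln(2m/\gamma)}{\epsilon^2\rho(l)^2}\right\rceil
\end{align}
times.

However, the total is quadratic in $m$, it is unbounded as $l$ approaches zero,
and it does not decrease when the instance is easy.
We are aware of no later improvement for this problem, and of no lower bound.

\subsection{Our Contribution}
We obtain the same guarantee with fewer samples, without assuming $\rho(l)>0$, and we prove matching or nearly matching lower bounds.

We begin with the worst case.
Repeatedly delete a vertex of minimum degree from $G$, let $k_v$ be the degree of $v$ when it is deleted, and put
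$K(G)=\sum_{v}k_v^2$.
If every $R_e$ is at most $R$, our first algorithm takes
\begin{align}\label{eq:minimax}
O\left(m+\frac{K(G)\,R}{\epsilon^2\rho(w)}\log\frac{2m}{\gamma}\right)
\end{align}
samples (Theorem~\ref{thm:basic}).
The factor $m^2R^2/\rho(l)^2$ resulting from \eqref{eq:MT} thus becomes $K(G)R/\rho(w)$.
We always have $K(G)=O(m^{3/2})$, and $K(G)=O(m)$ for planar graphs and other graphs of bounded degeneracy.
On no edge does the algorithm exceed \eqref{eq:MT} by more than a constant factor.
We show that \eqref{eq:minimax}, including the logarithm, is optimal on \emph{every} graph of average degree at least three (Theorem~\ref{thm:minimax}).

We then turn to individual instances.
We define a number $\Gamma$ by a convex program that depends on the true weights and the noise variances.
Our second algorithm knows neither of these, and takes $\tilde O(m+\Gamma)$ samples (Theorem~\ref{thm:adaptive}).
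Conversely, suppose that each $w_e$ is at least a constant fraction of $R_e$ away from $l_e$ and $r_e$.
Then any algorithm, even one designed for that instance and given unlimited time, needs $\Omega((\Gamma-O(m))\log(1/\gamma))$ samples (Theorem~\ref{thm:instance}).
The gain over \eqref{eq:MT} can be arbitrarily large, as $\Gamma$ may stay bounded when $\epsilon\to0$.

The main obstacle is computational.
The analysis of~\cite{MT18} compares the lowest possible density of $S_\out$ with the highest possible density of a competitor.
This ignores that the two sets share edges, whose errors partly cancel.
To exploit the cancellation, one has to check exponentially many constraints that depend nonlinearly on the size of the competitor.
We check them within a factor $O(\sqrt{\log n})$ by three densest subgraph computations and one directed sparsest cut computation (Lemma~\ref{lem:test}).

\subsection{Related Work}
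Sampling in order to raise a robust ratio was studied for influence maximization by Chen et al.~\cite{Chen16},
and for densest subgraphs in~\cite{MT18}, which is the closest work to ours.
Kuroki et al.~\cite{Kuroki20} later introduced densest subgraph bandits, where sums of weights are observed and only a vertex set is reported.
Uniform edge sampling is also known to preserve densest subgraphs~\cite{MTVV15,EHW16}.
These results do not provide intervals for the individual weights.
See Lanciano et al.~\cite{Survey} for further variants.

Our problem is also related to combinatorial pure exploration~\cite{Chen14}.
Chen et al.~\cite{Chen17} described the instance complexity of finding a best set by a convex program.
Our program is modeled on theirs, but its constraints add up interval widths where theirs add up variances.
Huang et al.~\cite{Huang18} sample until one solution is optimal throughout a product of intervals.
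They assume a unique optimum, implement their test efficiently under a monotonicity condition, and prove a lower bound for particular instances.

Several of our tools are borrowed.
Comparing an empirical leader with a challenger comes from~\cite{LUCB,Chen14}.
A pilot estimate before the main sampling is used by Dagum et al.~\cite{DKLR00},
and empirical Bernstein intervals at geometric times by Mnih et al.~\cite{MSA08}.
The representation of density by cuts goes back to Goldberg~\cite{Goldberg84},
and the orientation in the proof of Theorem~\ref{thm:minimax} is that of the density decomposition~\cite{Fujishige80,DCS17}.

\subsection{Paper Organization}
Section~\ref{sec:preliminaries} fixes notation.
Section~\ref{sec:worst} states the problem and settles its worst-case complexity.
Section~\ref{sec:instance} treats individual instances.
Section~\ref{sec:conclusion} lists what remains open.

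\section{Preliminaries}\label{sec:preliminaries}
We assume that $G$ has no isolated vertex, and we count arithmetic operations on samples at unit cost.
The function $\rho$ is monotone, positively homogeneous, and subadditive.

A \emph{fractional orientation} gives each edge $e=\{u,v\}$ nonnegative \emph{shares} with $s_{e,u}+s_{e,v}=1$.
The \emph{$x$-load} of $v$ is $\sum_{e\ni v}s_{e,v}x_e$.
Clearly, $x(S)$ is at most the total $x$-load of $S$.
By the dual of Charikar's LP~\cite{Charikar00}, a fractional orientation with all $x$-loads at most $\rho(x)$ exists and can be found in polynomial time.

Consider the deletion order defining $K(G)$.
For $e\in E$, let $k_e=k_v$, where $v$ is the endpoint of $e$ deleted first.
Then $K(G)=\sum_ek_e$.
Giving each edge entirely to that endpoint shows that
\begin{align}\label{eq:peel}
\rho\big((1/k_e)_{e\in E}\big)\le1.
\end{align}
A graph of minimum degree $k$ has at least $k^2/2$ edges, so $k_e^2\le2m$.

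We also use the fact that a distribution on $[l_e,r_e]$ with mean $w_e$ has variance at most $(w_e-l_e)(r_e-w_e)$.

\section{Worst-Case Sample Complexity}\label{sec:worst}
This section gives a simple algorithm and shows that its cost is optimal graph by graph.

\subsection{Problem Definition}
We state the problem of~\cite{MT18} with a prescribed robust ratio.

\begin{problem}[Robust densest subgraph problem with sampling oracle]\label{prob:main}
The input consists of $G$, a space $W=\times_{e}[l_e,r_e]\subseteq\mathbb{R}^E_{\ge0}$, and $\epsilon,\gamma\in(0,1)$.
A call to the oracle for $e$ returns an independent draw from an unknown distribution $\nu_e$ on $[l_e,r_e]$
with mean $w_e$ and variance $\sigma_e^2$, where $w\ne0$.
The output is a space $W_\out=\times_e[l_e^\out,r_e^\out]\subseteq W$ and a set $S_\out$ such that
\begin{align}\label{eq:robust}
f_x(S_\out)\ge(1-\epsilon)\rho(x)\quad\text{for all }x\in W_\out.
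\end{align}
\end{problem}

An algorithm is \emph{valid} for $(G,W,\epsilon,\gamma)$ if, for every oracle, its output always satisfies \eqref{eq:robust}
and the probability that it halts with $w\notin W_\out$ is at most $\gamma$.
Its \emph{median cost} on an oracle is the least $N$ such that it halts within $N$ calls with probability at least $1/2$.
The expected number of calls is at least half of the median cost, so our lower bounds apply to it as well.
They use that $W_\out$ is an edge-weight space, i.e., a product of intervals.

\subsection{Algorithm and Analysis}
By \eqref{eq:peel}, an error of $\epsilon\rho(w)/k_e$ on each edge $e$ changes no density by more than $\epsilon\rho(w)$.
The same holds for an error of $\epsilon w_e$.
Algorithm~\ref{alg:basic} finds a constant-factor estimate $\lambda$ of $\rho(w)$, and then measures each edge to the sum of these two tolerances.

\begin{algorithm}[t]
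\caption{Sampling by the peeling order}\label{alg:basic}
$L\leftarrow\ln(4m/\gamma)$, $\delta\leftarrow\epsilon/4$, $\lambda\leftarrow2\rho((r_e)_{e\in E})$, $a\leftarrow l$\;
\Repeat{$\rho(a)\ge\lambda$}{
 $\lambda\leftarrow\lambda/2$; $h_e\leftarrow\lambda/k_e$ and $y_e\leftarrow R_e/h_e$ for all $e$\;
 \For{each $e$ with $y_e>1$}{
  Extend the samples of $e$ to $t=\lceil Ly_e\rceil$ samples, with mean $\bar X$\;
  $a_e\leftarrow l_e+\frac12\max\{0,\,\bar X-l_e-R_eL/t\}$\;
 }
}
\For{each $e\in E$}{
 $x_e\leftarrow$ the mean of $\lceil3L\min\{y_e,y_e^2\}/\delta^2\rceil$ fresh samples ($x_e\leftarrow l_e$ if $R_e=0$)\;
 $l^\out_e,r^\out_e\leftarrow$ the points of $[a_e,r_e]$ nearest to $\frac{x_e+h_e}{1+\delta}-h_e$ and $\frac{x_e+h_e}{1-\delta}-h_e$\;
}
\Return $W_\out$ and a densest subgraph $S_\out$ for $l^\out$\;
\end{algorithm}

\begin{theorem}\label{thm:basic}
Algorithm~\ref{alg:basic} is valid and halts almost surely.
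With probability at least $1-\gamma$, the number of calls for every edge $e$ is
\begin{align*}
O\left(1+\min\left\{\frac{k_eR_e}{\rho(w)},\,\frac{k_e^2R_e^2}{\rho(w)^2}\right\}\frac{\log(2m/\gamma)}{\epsilon^2}\right).
\end{align*}
If $\rho(l)>0$, the same bound with $\rho(l)$ in place of $\rho(w)$ holds with certainty.
\end{theorem}

Summing over the edges gives \eqref{eq:minimax}, and $k_e^2\le2m$ gives the comparison with \eqref{eq:MT}.
The proof uses two classical inequalities.

\begin{fact}[Hoeffding and Bernstein; see~\cite{BLM13}]\label{fact:bern}
Let $\bar X$ be the mean of $t$ i.i.d.\ variables with mean $\mu$, variance $\sigma^2$, and values in an interval of length $R$.
For $\zeta>0$, the probability that $|\bar X-\mu|\ge\zeta$ is at most $2\exp(-2t\zeta^2/R^2)$
and at most $2\exp(-t\zeta^2/(2\sigma^2+2R\zeta/3))$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
We first verify \eqref{eq:robust}.
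Moving two positive numbers to their nearest points in a positive interval does not increase the ratio of the larger to the smaller.
Hence $r^\out_e+h_e\le\frac{1+\delta}{1-\delta}(l^\out_e+h_e)$, that is,
$r^\out\le l^\out+\frac{2\delta}{1-\delta}(l^\out+h)$.
By \eqref{eq:peel} and the stopping rule, $\rho(h)\le\lambda\le\rho(a)\le\rho(l^\out)$. Therefore
\begin{align*}
\rho(r^\out)\le\Big(1+\frac{4\delta}{1-\delta}\Big)\rho(l^\out)\le\frac{\rho(l^\out)}{1-\epsilon},
\end{align*}
and \eqref{eq:robust} follows by monotonicity.

Next, we analyze the first loop.
Fix $e$ with $R_e>0$, rescale its samples to $Y_1,Y_2,\ldots\in[0,1]$, and let $p=(w_e-l_e)/R_e$ be their mean.
By convexity, $\E[\exp(Y_i)]\le\exp(2p)$ and $\E[\exp(-Y_i)]\le\exp(-p/2)$.
The maximal inequality for nonnegative supermartingales shows that, except with probability $2\exp(-L)$,
\begin{align*}
tp/2-L\le Y_1+\dots+Y_t\le2tp+L\quad\text{for all }t.
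\end{align*}
With probability at least $1-\gamma/2$, this holds for all edges.
In that case, every round has $w/4-h\le a\le w$; for edges with $y_e\le1$, this follows from $R_e\le h_e$.
Thus $\rho(a)\ge\rho(w)/4-\lambda$, and the loop stops once $\lambda\le\rho(w)/8$.
The final $\lambda$ is then at least $\rho(w)/16$.
Since $a\ge l$, it is always at least $\rho(l)/2$.
Both bounds on the number of calls follow.
By the law of large numbers, $a$ tends to $(l+w)/2$ as $\lambda\to0$, so the loop stops almost surely.

Finally, condition on the first loop, and let $\zeta=\delta(w_e+h_e)$.
We have $\zeta\ge\delta R_e/y_e$ and $\sigma_e^2\le R_ew_e\le R_e\zeta/\delta$.
With $t$ fresh samples, Fact~\ref{fact:bern} bounds $\Pr[|x_e-w_e|\ge\zeta]$ by both
$2\exp(-2t\delta^2/y_e^2)$ and $2\exp(-t\delta^2/(3y_e))$, and hence by $\gamma/(2m)$.
If $|x_e-w_e|\le\zeta$ and $a_e\le w_e$, then $w_e\in[l_e^\out,r_e^\out]$.
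A union bound completes the proof.
\end{proof}

The next theorem shows that \eqref{eq:minimax} is tight, even when the value $\rho(w)$ is known and equals $\rho(l)$.

\begin{theorem}\label{thm:minimax}
Let $G$ be any graph with average degree at least three, and let $d_{\min}$ be its minimum degree.
Let $0<\rho\le d_{\min}R/6$, $\epsilon\le1/240$, and $\gamma\le1/20$, and let $m/\gamma$ exceed an absolute constant.
There is a space $W$ with $\max_eR_e\le R$ and $\rho(l)=\rho$ on which every valid algorithm has median cost
\begin{align*}
\Omega\left(\frac{K(G)\,R}{\epsilon^2\rho}\log\frac m\gamma\right)
\end{align*}
for some oracle with $\rho(w)=\rho$.
\end{theorem}

We need a lemma that relates $K(G)$ to arbitrary orientations.

\begin{lemma}\label{lem:K}
If $b_v=\sum_{e\ni v}s_{e,v}$ for a fractional orientation of $G$, then $K(G)\le4\sum_vb_v^2$.
\end{lemma}
\begin{proof}
Let $\bar k_v$ be the maximum of $k_u$ over the vertices $u$ deleted no later than $v$.
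For $j\ge1$, every vertex of $V_j=\{v:\bar k_v\ge j\}$ has at least $j$ neighbors in $V_j$.
Let $Q=\sum_j|E(V_j)|$.
Each edge $e$ is counted at least $k_e$ times, so $Q\ge K(G)$.
Also, $Q\ge\sum_jj|V_j|/2\ge\sum_v\bar k_v^2/4$, and $Q\le\sum_j\sum_{v\in V_j}b_v=\sum_vb_v\bar k_v$.
By the Cauchy--Schwarz inequality, $Q^2\le4Q\sum_vb_v^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We hide independent signs in the weights.
Any correct output must reveal many of them without a single error.

\emph{Orientation.}
Fix an edge $e_0$, and let $V'=V\setminus e_0$.
Among the fractional orientations of $E\setminus\{e_0\}$ whose shares all lie on $V'$,
take one minimizing $\Phi=\sum_{v\in V'}b_v^2$, where $b_v=\sum_{e\ni v}s_{e,v}$.
For $e\neq e_0$, let $d_e=\min_{v\in e\cap V'}b_v$.
If $s_{e,v}>0$, then $b_v=d_e$, since otherwise shifting a little of the share would decrease $\Phi$.
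Hence $\sum_{e\ne e_0}d_e=\Phi$.
The vertices minimizing $b_v$ hold all shares of the edges that meet them, so $b_v\ge d_{\min}/2$ for all $v\in V'$.
Moreover,
\begin{align*}
\Phi\ge\frac{(m-1)^2}{n-2}\ge\frac32(m-1)\ge m.
\end{align*}
Splitting $e_0$ evenly and applying Lemma~\ref{lem:K} gives $K(G)\le4\Phi+2\le5\Phi$.

Assign each $e\ne e_0$ to an endpoint whose share is at least $1/2$.
At each vertex, group the assigned edges into pairs, leaving at most one over.
The two edges of pair $i$ have the same value $d_e$, which we call $d_i$.
The values of the unpaired edges sum to at most $\sum_vb_v=m-1\le2\Phi/3$. Thus
\begin{align*}
\Phi/6\le\textstyle\sum_id_i\le\Phi/2,\qquad d_i\le\sqrt\Phi.
\end{align*}

\emph{Instances.}
The interval of $e_0$ is the single point $2\rho$, and all other intervals are $[0,R]$.
Put $\lambda=(1-4\epsilon)\rho$ and $\delta=120\epsilon\le1/2$.
An unpaired edge $e\neq e_0$ has weight $\lambda/d_e$.
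The edges of pair $i$ have weights $(1+\xi_i\delta)\lambda/d_i$ and $(1-\xi_i\delta)\lambda/d_i$,
where the $\xi_i\in\{\pm1\}$ are independent uniform signs.
These weights are at most $3\rho/d_{\min}\le R/2$.
The oracle for $e\ne e_0$ takes values in $\{0,R\}$.
The KL divergence between Bernoulli distributions with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$.
So, for one sample from pair $i$, the divergence between the two signs is at most $16\delta^2\rho/(d_iR)$ in either direction.

Distribute the weight $\lambda/d_e$ of each $e\ne e_0$ according to its shares,
and charge the perturbations $\pm\delta\lambda/d_i$ to the vertex of pair $i$.
All charges are nonnegative, and every $v\in V'$ receives exactly $\lambda$. Hence
\begin{align}\label{eq:charge}
w(S)\le\rho|S\cap e_0|+\lambda|S\cap V'|.
\end{align}
It follows that $\rho(w)=\rho$, and that a set meeting $V'$ has density at most $(1-4\epsilon/3)\rho$.
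For $t\ge0$, let $U_t=\{v\in V':b_v^2>t\}$.
The edges inside $U_t\cup e_0$ are $e_0$ and those with $d_e^2>t$.
The latter are exactly the edges charged to $U_t$, so \eqref{eq:charge} is an equality for $U_t\cup e_0$.

\emph{A correct output reveals many signs.}
Suppose that $w\in W_\out$.
Then \eqref{eq:robust} at $x=w$ forces $S_\out=e_0$, and at $x=r^\out$ it gives $\rho(r^\out)\le(1+2\epsilon)\rho$.
For nonempty $U_t$, we obtain
\begin{align*}
\sum_{e\neq e_0:\,d_e^2>t}(r_e^\out-w_e)\le6\epsilon\rho|U_t|+4\epsilon\rho\le10\epsilon\rho|U_t|.
\end{align*}
Integrating over $t$ yields $\sum_{e\ne e_0}d_e^2(r^\out_e-w_e)\le10\epsilon\rho\Phi$.

Call pair $i$ \emph{resolved} if one of its edges has $r_e^\out<(1+\delta)\lambda/d_i$.
The lighter edge of an unresolved pair contributes at least $2\delta\lambda d_i\ge\delta\rho d_i$ to the last sum.
The values $d_i$ of the unresolved pairs therefore sum to at most $\Phi/12$.
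Hence the set $I$ of resolved pairs satisfies $D:=\sum_{i\in I}d_i\ge\Phi/12$.

For any output, and each resolved pair, guess that the first edge witnessing its resolution is the lighter one.
If $w\in W_\out$, all guesses are right.

\emph{The cost of the guesses.}
Suppose that the median cost is at most $N$ for all signs.
Abort the algorithm, without guesses, if it asks for more than $N$ calls.
Let $\Lambda_i$ be the log-likelihood ratio of $\xi_i=1$ to $\xi_i=-1$ for the samples of pair $i$.
Given the transcript, including the random bits of the algorithm, the likelihood factors over the pairs.
The signs are thus conditionally independent, and a guess for pair $i$ is wrong with conditional probability at least $\frac12\exp(-|\Lambda_i|)$.

Some guess is wrong with probability at most $\gamma$.
By Markov's inequality, the conditional probability of this is at most $10\gamma$, except on transcripts of total probability $1/10$.
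When it is at most $10\gamma$, we have
\begin{align*}
\textstyle\sum_{i\in I}\exp(-|\Lambda_i|)\le-2\ln(1-10\gamma)\le40\gamma.
\end{align*}
With probability at least $1/2-\gamma-1/10\ge1/3$, this inequality and $D\ge\Phi/12$ both hold.
Jensen's inequality then gives
\begin{align*}
\sum_{i\in I}d_i|\Lambda_i|\ge D\ln\frac{D}{40\gamma\sqrt\Phi}\ge\frac{\Phi}{12}\ln\frac{\sqrt m}{480\gamma}.
\end{align*}
On the other hand, $|u|\le u+\exp(-u)$ for real $u$, and $\E[\exp(-\xi_i\Lambda_i)]=1$.
Also, $\E[\xi_i\Lambda_i]$ is at most $16\delta^2\rho/(d_iR)$ times the expected number of calls for pair $i$. Thus
\begin{align*}
\frac{\Phi}{36}\ln\frac{\sqrt m}{480\gamma}\le\E\Big[\sum_id_i|\Lambda_i|\Big]\le\frac{16\delta^2\rho N}{R}+\frac\Phi2.
\end{align*}
For large $m/\gamma$, this gives $N=\Omega(\Phi R\log(m/\gamma)/(\epsilon^2\rho))$.
The theorem follows from $\Phi\ge K(G)/5$.
\end{proof}

\section{Instance-Wise Sample Complexity}\label{sec:instance}
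This section identifies the cost of an individual instance and gives an efficient algorithm that nearly attains it.

\subsection{Problem Definition}
We now ask for one algorithm for Problem~\ref{prob:main} that competes, on each oracle, with the best valid algorithm for that oracle.
For nonempty $S$, let $g_S(e)=1/|S|$ if $e\in E(S)$, and $g_S(e)=0$ otherwise. Define
\begin{align*}
\Delta_x(S)&=\rho(x)-f_x(S),\\
D_z(S,T)&=\textstyle\sum_ez_e|g_S(e)-g_T(e)|.
\end{align*}
Thus $D_z(S,T)$ is the largest change in $f_x(S)-f_x(T)$ when each $x_e$ moves by at most $z_e$.
It satisfies the triangle inequality, and it is at most $2\rho(z)$.

The price of measuring $e$ to accuracy $\zeta$ is
\begin{align*}
c_e(\zeta)=\sigma_e^2/\zeta^2+R_e/\zeta,
\end{align*}
where $c_e\equiv0$ if $R_e=0$, and $c_e(0)=\infty$ otherwise.
Let $\mathcal Z$ be the polytope of vectors $0\le z\le w$ such that, for all nonempty $S$ and $T$,
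\begin{align*}
D_z(S,T)\le\Delta_w(S)+\Delta_w(T)+\epsilon\rho(w).
\end{align*}
The \emph{complexity} of the instance is
\begin{align*}
\Gamma=\min_{z\in\mathcal Z}\sum_{e\in E}c_e(z_e).
\end{align*}

For example, let $G$ be complete, $W=[1,3]^E$, and $w\equiv2$.
For a set $T$, put $\tau=|T|/n$ and $u=f_w(T)/\rho(w)\le\tau$.
Then $D_w(V,T)/\rho(w)=u(1-\tau)+1-u\tau\le3(1-u)$.
Hence $w/3\in\mathcal Z$, and $\Gamma=O(m)$ for every $\epsilon$.
In contrast, the sum of \eqref{eq:MT} is of order $m\epsilon^{-2}\log(m/\gamma)$.

An instance is \emph{$\beta$-interior} if $l_e+\beta R_e\le w_e\le r_e-\beta R_e$ for all $e$.
On such instances, $\Gamma$ limits all algorithms, whatever the noise distributions are.

\begin{theorem}\label{thm:instance}
Let $\gamma\le1/20$ and $\beta>0$.
If a valid algorithm has median cost $N$ on a $\beta$-interior instance, then
\begin{align*}
\Gamma=O\left(\frac1\beta\Big(m+\frac{N}{\log(1/\gamma)}\Big)\right).
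\end{align*}
\end{theorem}

The proof uses the usual change of measure.

\begin{fact}[Lemma~1 of Kaufmann et al.~\cite{KCG16}]\label{fact:KL}
Suppose that an algorithm makes a bounded number of calls, of which $n_e$ are for $e$ in expectation.
Let an event determined by its run have probability $p$, and probability $p'$ after $\nu_e$ is replaced by $\nu'_e$.
Then $n_e\KL(\nu_e\|\nu_e')\ge\KL(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))$.
\end{fact}

This is the chain rule for KL divergence followed by data processing, so it only requires $\KL(\nu_e\|\nu_e')<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Abort the algorithm if it asks for more than $N$ calls, and let $n_e$ be the expected number of calls for $e$.
Let $\mathcal E$ be the event that it halts with $w\in W_\out$, so that $\Pr[\mathcal E]\ge9/20$.
On $\mathcal E$, put $y_e=\min\{w_e-l_e^\out,r_e^\out-w_e\}$. Otherwise, put $y=0$.

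On $\mathcal E$, every $x$ with $|x_e-w_e|\le y_e$ for all $e$ satisfies \eqref{eq:robust}.
Let $S=S_\out$. Choosing the worst such $x$ for a given $T$, we get
\begin{align*}
\sum_ey_e|g_S(e)-(1-\epsilon)g_T(e)|&\le f_w(S)-(1-\epsilon)f_w(T)\\
&\le\Delta_w(T)+\epsilon\rho(w).
\end{align*}
As $y\le w$, this implies $D_y(S,T)\le\Delta_w(T)+2\epsilon\rho(w)$.
By the triangle inequality, $y/4\in\mathcal Z$.
By convexity, $\bar y/4\in\mathcal Z$, where $\bar y=\E[y]$.
It remains to show that, for each $e$ with $R_e>0$,
\begin{align}\label{eq:edge}
c_e(\bar y_e/4)=O\big(\beta^{-1}(1+n_e/\log(1/\gamma))\big).
\end{align}

Let $h=\min\{w_e-l_e,r_e-w_e\}\ge\beta R_e$, and recall that $\sigma_e^2\le hR_e$.
If $\bar y_e\ge h/16$, then $c_e(\bar y_e/4)=O(R_e/h)=O(1/\beta)$.
Otherwise, take any $\zeta\in(4\bar y_e,h/4]$.
By Markov's inequality, $\Pr[\mathcal E\text{ and }y_e<\zeta]\ge1/5$.
So, for one of the two values $w'=w_e\pm\zeta$, the algorithm halts with $w'\notin[l^\out_e,r^\out_e]$ with probability at least $1/10$.

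We construct $\nu_e'$ on $[l_e,r_e]$ with mean $w'$ and $\KL(\nu_e\|\nu'_e)\le6/(\beta c_e(\zeta))$.
If $\sigma_e^2\ge2R_e\zeta$, let $\nu'_e$ have density $1+u(X)$ with respect to $\nu_e$, where $u(X)=(w'-w_e)(X-w_e)/\sigma_e^2$.
Since $|u|\le1/2$, the divergence is at most $\E[u^2-u]=\zeta^2/\sigma_e^2\le3/(2c_e(\zeta))$.
If $\sigma_e^2<2R_e\zeta$, mix $\nu_e$ with a point mass at $l_e$ or $r_e$.
The required mixing weight is at most $\zeta/h\le1/4$, so the divergence is at most $2\zeta/h$, while $c_e(\zeta)\le3R_e/\zeta$.

Under $\nu'_e$, the algorithm excludes $w'$ with probability at most $\gamma\le1/20$.
Fact~\ref{fact:KL} gives $n_e=\Omega(\beta c_e(\zeta)\log(1/\gamma))$.
Letting $\zeta$ decrease to $4\bar y_e$ and using $c_e(\zeta/16)\le256c_e(\zeta)$ proves \eqref{eq:edge}.
\end{proof}

Some condition on the position of $w$ is needed here.
For two disjoint edges with $W=[1,2]\times[0,1]$ and $w=(1,1)$, no sample is necessary, although $\Gamma=\Omega(1/\epsilon)$.

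\subsection{Algorithm and Analysis}
Our algorithm keeps a \emph{credit} $q_e\ge1$ for each edge, and holds $t=2^j$ samples of $e$, where $j=\lfloor\log_2q_e\rfloor$.
Let $x_e$ and $\hat\sigma_e^2$ be their mean and variance (with divisor $t$), and put
\begin{align}\label{eq:radius}
z_e=\sqrt{\frac{2\hat\sigma_e^2L_j}{t}}+\frac{3R_eL_j}{t},\quad L_j=\ln\frac{8m(j+1)^2}{\gamma}.
\end{align}
A densest subgraph $S$ for $x$ is \emph{$\eta$-stable} if
\begin{align}\label{eq:stable}
D_z(S,T)\le\Delta_x(T)+\eta\rho(x)\quad\text{for all nonempty }T.
\end{align}
An \emph{$\eta$-challenger} is a nonempty set $T$ with
\begin{align}\label{eq:challenger}
\alpha D_z(S,T)\ge\Delta_x(T)+\eta\rho(x),
\end{align}
where $\alpha=O(\sqrt{\log n})$, $\alpha\ge24$, is fixed below.
Algorithm~\ref{alg:adaptive} looks for a challenger, from coarse to fine $\eta$.
It then divides one unit of credit among the edges in proportion to their contributions to $D_z(S,T)$.

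\begin{algorithm}[t]
\caption{Sampling against challengers}\label{alg:adaptive}
$q_e\leftarrow1$ for all $e$; $\eta_0\leftarrow$ the power of two in $(\epsilon/4,\epsilon/2]$\;
\While{true}{
 Draw the samples required by $q$, and update $x$ and $z$\;
 \eIf{$z_e>x_e/\alpha$ for some $e$}{
  $q_e\leftarrow q_e+1$ for one such $e$\;
 }{
  $S\leftarrow$ a densest subgraph for $x$\;
  Apply Lemma~\ref{lem:test} with $\eta=\frac12,\frac14,\dots,\eta_0$, stopping at the first challenger $T$\;
  \If{no challenger was returned}{\Return $W\cap\times_e[x_e-z_e,x_e+z_e]$ and $S$\;}
  $q_e\leftarrow q_e+\frac{z_e|g_S(e)-g_T(e)|}{D_z(S,T)}$ for all $e$\;
 }
}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Algorithm~\ref{alg:adaptive} is valid.
If $\Gamma<\infty$, then with probability at least $1-\gamma$ it halts after
\begin{align*}
O(m+\Gamma M\log n),\quad M=\log\frac{2m}\gamma+\log\log(\Gamma+16),
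\end{align*}
calls and iterations.
Each iteration takes expected polynomial time, apart from processing the new samples.
\end{theorem}

We use two published results.

\begin{fact}[Theorem~1 of Audibert et al.~\cite{AMS09}]\label{fact:emp}
Consider $t$ i.i.d.\ variables with mean $\mu$ and values in an interval of length $R$.
Let $\bar X$ and $\hat\sigma^2$ be their empirical mean and variance, and let $L>0$.
With probability at least $1-3\exp(-L)$, we have $|\bar X-\mu|\le\sqrt{2\hat\sigma^2L/t}+3RL/t$.
\end{fact}

Consider a digraph with nonnegative arc capacities and positive vertex weights $\pi$.
The \emph{expansion} of a nonempty proper vertex subset $A$ is the capacity of the arcs leaving $A$ divided by $\min\{\pi(A),\pi(\bar A)\}$,
where $\pi(A)=\sum_{v\in A}\pi_v$.

\begin{fact}[Agarwal et al.~\cite{ACMM05}; see~\cite{CS18,LTW24} for vertex weights]\label{fact:cut}
There is $\kappa=O(\sqrt{\log n})$, $\kappa\ge1$, with the following property.
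For digraphs on at most $n+1$ vertices, a semidefinite relaxation gives in polynomial time a lower bound $\phi$ on the minimum expansion,
and randomized rounding finds in expected polynomial time a set of expansion at most $\kappa\phi$.
\end{fact}

We set $\alpha=24\kappa$. The next lemma is what makes the algorithm efficient.

\begin{lemma}\label{lem:test}
Let $x\ne0$, $0\le z\le x/\alpha$, and $\eta>0$, and let $S$ be a densest subgraph for $x$.
In expected polynomial time, we can either certify that $S$ is $\eta$-stable or find an $\eta$-challenger.
\end{lemma}
\begin{proof}
Write $\hat\rho=\rho(x)$, and define
\begin{align*}
P(T)=|T|D_z(S,T),\quad H(T)=(1+\eta)\hat\rho|T|-x(T).
\end{align*}
Stability means $P\le H$ on all nonempty sets, and $T$ is a challenger if $P(T)\ge H(T)/\alpha$.

\emph{Splitting $P$.}
Let $Z=z(S)$. For a set $T$, let $A=T\cap S$, $\tau=|T|/|S|$, and
\begin{align*}
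P_1(T)&=z(T)-z(A),\qquad P_2(T)=|\tau Z-z(A)|,\\
P_3(T)&=\min\{z(A),\,Z-z(A)\}.
\end{align*}
By the definition of $D_z$,
\begin{align*}
P(T)=P_1(T)+|1-\tau|\,z(A)+\tau(Z-z(A)).
\end{align*}
Note that $\tau Z-z(A)=\tau(Z-z(A))-(1-\tau)z(A)$.
If $\tau\ge1$, the last two terms of $P$ therefore sum to $P_2$.
If $\tau<1$, they sum to $P_2$ plus twice the smaller of them, and the smaller is at most $P_3$.
In both cases their sum is at least $P_3$, because $|1-\tau|+\tau\ge1$. Hence
\begin{align}\label{eq:split}
\max\{P_1,P_2,P_3\}\le P\le P_1+P_2+2P_3.
\end{align}

\emph{The terms $P_1$ and $P_2$.}
Let $z'$ agree with $z$ on $E(S)$ and vanish elsewhere.
The inequalities $P_1\le H/4$ and $P_2\le H/4$ hold for all $T$ if and only if
\begin{align*}
\rho(x+4(z-z'))&\le(1+\eta)\hat\rho,\\
\rho(x\pm4z')&\le(1+\eta)\hat\rho\pm4Z/|S|.
\end{align*}
The three weight vectors are nonnegative, so we can test these conditions exactly.
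If one fails, the corresponding densest subgraph is a challenger by \eqref{eq:split}.
Assume from now on that all three hold.

\emph{The term $P_3$.}
Since $S$ is densest,
\begin{align*}
x(T)-x(A)\le x(T\cup S)-x(S)\le\hat\rho|T\setminus S|.
\end{align*}
Thus $H(T)\ge H(A)$, while $P_3(T)=P_3(A)$.
It suffices to certify $P_3(A)\le H(A)/4$ for all nonempty $A\subseteq S$, or to find one with $P_3(A)\ge H(A)/\alpha$.

Take a fractional orientation of $G[S]$ with all $x$-loads at most $\hat\rho$.
They sum to $\hat\rho|S|$, so each equals $\hat\rho$.
We build a digraph on $S\cup\{o\}$, where $o$ is a new vertex.
Its vertex weights are
\begin{align*}
\pi_o=\frac{\eta\hat\rho}{\alpha(n+1)},\qquad\pi_v=\pi_o+\sum_{e\in E(S):\,e\ni v}s_{e,v}z_e.
\end{align*}
Each $e=\{u,v\}\in E(S)$ gives an arc $(u,v)$ of capacity $s_{e,u}x_e$ and an arc $(v,u)$ of capacity $s_{e,v}x_e$.
Each $v\in S$ gives an arc $(v,o)$ of capacity $\eta\hat\rho$ and an arc $(o,v)$ of capacity $9\kappa\pi(S\cup\{o\})$.
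A proper subset containing $o$ thus has expansion above $8\kappa$.

For nonempty $A\subseteq S$, the arcs from $A$ to $S\setminus A$ have total capacity $\hat\rho|A|-x(A)$.
So the capacity leaving $A$ is exactly $H(A)$.
Furthermore, $\pi(A)$ differs from $z(A)$, and $\pi(\bar A)$ from $Z-z(A)$, by at most
\begin{align*}
(n+1)\pi_o+\sum_{\substack{e=\{u,v\}\in E\\u\in A,\ v\in S\setminus A}}s_{e,u}z_e\le\frac{2H(A)}{\alpha},
\end{align*}
where we used $H(A)\ge\eta\hat\rho$ and $z\le x/\alpha$.
Hence $P_3(A)$ is within $2H(A)/\alpha$ of $\min\{\pi(A),\pi(\bar A)\}$.

Apply Fact~\ref{fact:cut}.
If $\phi\ge8$, then $P_3(A)\le(1/8+2/\alpha)H(A)\le H(A)/4$ for all $A$, and $S$ is stable by \eqref{eq:split}.
Otherwise, we find a set $A$ of expansion at most $8\kappa$.
It avoids $o$, and $P_3(A)\ge(1/(8\kappa)-2/\alpha)H(A)=H(A)/\alpha$.
\end{proof}

For the theorem, we show that half of all credit goes to edges that an optimal allocation would also have to sample further.

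\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Whenever Lemma~\ref{lem:test} is invoked, $x\ne0$.
Indeed, either some $R_e>0$, so that $x_e\ge\alpha z_e>0$, or $x=w$.
If $S$ is $\eta$-stable and $|x'_e-x_e|\le z_e$ for all $e$, then \eqref{eq:stable} gives
$f_{x'}(T)-f_{x'}(S)\le D_z(S,T)-\Delta_x(T)\le\eta\rho(x)$ for all $T$. That is,
\begin{align}\label{eq:gap}
\Delta_{x'}(S)\le\eta\rho(x).
\end{align}
At termination, $S$ is $\eta_0$-stable, and every $x'\in W_\out$ satisfies $x'\ge x/2$.
Thus $\Delta_{x'}(S)\le\epsilon\rho(x')$, which is \eqref{eq:robust}.

Next, we control the intervals.
Fix $e$ with $R_e>0$, and $t=2^j$.
For its samples $X_i$, the variables $Y_i=(X_i-w_e)^2/R_e^2$ lie in $[0,1]$, so $\E[\exp(Y_i)]\le\exp(2\sigma_e^2/R_e^2)$.
Also, $\hat\sigma_e^2\le R_e^2\sum_iY_i/t$.
By Markov's inequality, $\hat\sigma_e^2\le2\sigma_e^2+R_e^2L_j/t$ except with probability $\exp(-L_j)$.
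We combine this with Fact~\ref{fact:emp} and $\sum_{j\ge0}4m\exp(-L_j)<\gamma$.
With probability at least $1-\gamma$, for all $e$ and $j$,
\begin{align}\label{eq:good}
|x_e-w_e|\le z_e\le2\sigma_e\sqrt{L_j/t}+5R_eL_j/t.
\end{align}
This proves validity. We assume \eqref{eq:good} from now on.

Let $z^*\in\mathcal Z$ attain $\Gamma$.
Call $e$ \emph{undersampled} if $z_e>z_e^*/(28\alpha)$.
We claim that every iteration but the last gives credit at least $1/2$ to undersampled edges.

If the iteration picks $e$ with $z_e>x_e/\alpha$, then $(\alpha+1)z_e>w_e\ge z_e^*$, and the claim holds.
Otherwise, it finds an $\eta$-challenger $T$.
The set $S$ is $2\eta$-stable.
For $\eta<1/2$, the previous test certified this; for $\eta=1/2$, it follows from $D_z\le2\rho(z)\le\rho(x)$.
Write $\hat\rho=\rho(x)$. By \eqref{eq:gap} and \eqref{eq:stable}, we have $\Delta_w(S)\le2\eta\hat\rho$ and
\begin{align*}
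\Delta_w(T)&\le\Delta_w(S)+\Delta_x(T)+D_z(S,T)\\
&\le2\Delta_x(T)+4\eta\hat\rho.
\end{align*}
Since $w\le2x$ and $\epsilon<4\eta$, we also have $\epsilon\rho(w)\le8\eta\hat\rho$.
Now $z^*\in\mathcal Z$ and \eqref{eq:challenger} give
\begin{align*}
D_{z^*}(S,T)\le14(\Delta_x(T)+\eta\hat\rho)\le14\alpha D_z(S,T).
\end{align*}
The edges that are not undersampled contribute at most $D_{z^*}(S,T)/(28\alpha)\le D_z(S,T)/2$ to $D_z(S,T)$.
This proves the claim.

Finally, we count.
By \eqref{eq:good}, $z_e\le\zeta$ whenever $2^j\ge16c_e(\zeta)L_j$.
An undersampled edge therefore has
\begin{align*}
2^j<16(28\alpha)^2c_e(z_e^*)L_j.
\end{align*}
As $c_e(z_e^*)\le\Gamma$ and $L_j=L_0+2\ln(j+1)$, this forces $j=O(\log(2+\alpha^2\Gamma L_0))$.
Since $n\le2m$, we get $L_j=O(M)$.
Hence $q_e<2^{j+1}=O(\alpha^2c_e(z_e^*)M)$.
Credits start at one and grow by at most one per iteration, so the same bound holds for the total credit that $e$ receives while undersampled.
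By the claim, there are $1+O(\alpha^2\Gamma M)$ iterations.
The number of calls is at most $\sum_eq_e$, which is at most $m$ plus the number of iterations.
\end{proof}

The factor $\log(m/\gamma)$ in Theorem~\ref{thm:adaptive} cannot be lowered to $\log(1/\gamma)$ in a bound linear in $\Gamma$.
On the instances of Theorem~\ref{thm:minimax}, the point $\epsilon w/2\in\mathcal Z$ gives $\Gamma=O(\Phi R/(\epsilon^2\rho))$,
so that proof shows that $\Omega(\Gamma\log(m/\gamma))$ calls are needed.

We can have all the guarantees at once.
Run both algorithms with confidence parameter $\gamma/2$, alternate their oracle calls, and return the first output.
Theorems~\ref{thm:basic}, \ref{thm:instance}, and~\ref{thm:adaptive} give the following.

\begin{corollary}\label{cor:main}
The combined algorithm halts almost surely, always satisfies \eqref{eq:robust}, and has $\Pr[w\in W_\out]\ge1-\gamma$.
With probability at least $1-\gamma$, its number of calls obeys both \eqref{eq:minimax} and $O(m+\Gamma M\log n)$.
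On a $\beta$-interior instance with $\gamma\le1/20$, the latter bound is
\begin{align*}
O\left(\frac{M\log n}{\beta}\Big(m+\frac{N^*}{\log(1/\gamma)}\Big)\right),
\end{align*}
where $N^*$ is the least median cost of any valid algorithm on that instance.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
We have studied the number of samples needed for the robust densest subgraph problem with sampling oracle (Problem~\ref{prob:main}).
Algorithm~\ref{alg:basic} is worst-case optimal up to a constant factor on every graph of average degree at least three.
Algorithm~\ref{alg:adaptive} is optimal on every interior instance up to logarithmic factors and a near-linear additive term.
Our results are theoretical, and we have not evaluated the algorithms experimentally.
Two questions remain.
The factor $\log n$ in Theorem~\ref{thm:adaptive} disappears if sparsest cuts are computed exactly, and we do not know whether an efficient algorithm can avoid it.
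We also do not know the instance-wise complexity when true weights lie at the ends of their intervals.

\end{document}
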